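# A SHORT CONVERGENCE PROOF FOR THE MODIFIED SUBGRADIENT EXTRAGRADIENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of Hieu's weak convergence theorem for the modified subgradient extragradient algorithm, applied to solvable pseudomonotone equilibrium problems with a Lipschitz-type bifunction in a Hilbert space. Under the original assumptions on the bifunction, every assertion of the theorem follows from one inequality, and the stepsize bound improves from $1/(4c_1+2c_2)$ to $1/(4c_1+c_2)$. The subgradient defining each half-space is chosen so that the half-space contains the feasible set, or at least the solution set. The original proof uses this requirement without stating it, and an example shows that the theorem is false without it.

*2020 Mathematics Subject Classification.* 90C33, 47J20.

*Key words and phrases.* Equilibrium problem, Popov's method, subgradient extragradient method, pseudomonotone bifunction, weak convergence.

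## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $f:H\times H\to\mathbb R$. The equilibrium problem [3] asks for a point of the set
$$S=EP(f,C)=\{x\in C:\ f(x,y)\ge 0\ \text{ for all } y\in C\}.$$

Korpelevich's extragradient method [10] was carried over to this problem in [6, 16]. Two devices make its iterations cheaper. Popov [15] reuses the evaluation from the previous step, and Censor, Gibali and Reich [4] replace $C$ by a half-space in one of the two subproblems. Malitsky and Semenov [12] combined these devices for variational inequalities, and Hieu [7] extended the combination to bifunctions. Related Popov-type methods for equilibrium problems appear in [9, 11].

The main result of [7], Theorem 3.4, says that the iterates $x_n,y_n$ converge weakly to a point $p\in S$ and that the projections $P_Sx_n$ converge strongly to $p$. Its proof has four parts:

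1. An energy estimate is derived and summed.
2. A second chain of estimates identifies the weak cluster points.
3. A theorem on quasi-Fejér sequences [5] gives weak convergence.
4. A Cauchy sequence argument handles the projections.

We replace these parts by a single inequality for the function
$$\Phi_n(z)=\|x_n-z\|^2+\|x_n-y_{n-1}\|^2,$$
namely
$$\Phi_{n+1}(z)+(1-\theta)\Phi_n(y_n)\le\Phi_n(z)+2\lambda f(y_n,z),\qquad z\in C,$$
where $\lambda$ is the stepsize and $\theta<1$. For $z\in S$ it gives monotonicity and shows that the steps vanish. For $z\in C$ it shows that weak cluster points are solutions. For $z=P_Sx_n$ it shows that the projections converge strongly to *each* weak cluster point, so that there is only one. The last observation settles parts 3 and 4 together in one line of computation.

Several ingredients are known. Adding the optimality conditions of the two subproblems goes back to Popov and is done in [7, 12]. Lyapunov functions with a lag term, and estimates that retain the term depending on the comparison point, also appear in the closest arguments, those of Vinh [17, Lemma 3.2] and Orabona [14, Lemma 4 and Corollary 1]. Vinh treats a different algorithm, and finishes with an additional continuity hypothesis and Opial's lemma. Orabona treats smooth saddle-point problems in finite dimension, and uses norm compactness and continuity of the gradient. Neither of these convergence results includes the assertion about projections.

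Our bound on $\|x_{n+1}-y_n\|$ is a bifunction analogue of the nonexpansiveness estimate behind the stepsize bound $1/(2L)$ for Popov's method; see [8]. Our last step uses the expansion of the squared norm that underlies Opial's lemma [13] and asymptotic centers [1]. Convergence of the projections of a Fejér sequence is itself classical [2, Proposition 5.7]. The contribution here is the choice and use of $\Phi_n$, which lets us dispense with these convergence theorems and enlarges the stepsize range of [7].

Section 2 states the assumptions and the algorithm. Section 3 contains the proof. Section 4 shows that the choice of subgradient cannot be left free.

## 2. Preliminaries

We impose the hypotheses of [7] on the bifunction.

**Condition 1**

(A1) For $x,y\in C$ we have $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le 0$.

(A2) There are $c_1,c_2>0$ such that, for all $x,y,z\in H$,
$$f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2 .$$

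(A3) If $v_n,v,y\in C$ and $v_n\rightharpoonup v$, then $\limsup_n f(v_n,y)\le f(v,y)$.

(A4) For each $x\in C$, the function $f(x,\cdot)$ is convex and subdifferentiable on $H$.

By (A4), $f(x,\cdot)$ is lower semicontinuous for $x\in C$, so the strongly convex subproblems below have unique solutions.

The following standard fact is needed only to give meaning to the metric projection $P_S$. The set $S$ equals $\{z\in C: f(y,z)\le0\ \forall y\in C\}$, and is therefore closed and convex. One inclusion is (A1). For the other, let $z$ lie in the latter set, let $y\in C$, and put $z_t=z+t(y-z)$ for $t\in(0,1)$. Convexity gives $0=f(z_t,z_t)\le tf(z_t,y)$, and (A3) gives $f(z,y)\ge0$.

We use the usual optimality condition for a proximal step.

**Lemma 2.1.** *Let $K\subset H$ and $g:H\to\mathbb R$ be convex. If $u$ minimizes $g+\frac12\|x-\cdot\|^2$ over $K$, then*
$$\langle x-u,z-u\rangle\le g(z)-g(u),\qquad z\in K.$$

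*Proof.* Comparing $u$ with $u+t(z-u)$ for $t\in(0,1)$ gives
$$0\le t\big(g(z)-g(u)\big)-t\langle x-u,z-u\rangle+\tfrac{t^2}{2}\|z-u\|^2 .$$
Divide by $t$ and let $t\downarrow0$. □

**Algorithm 2.2** ([7, Algorithm 2.4]). Take $y_0\in C$, $x_1\in H$ and $\lambda>0$. For $n\ge1$, perform the following steps.

**Step 1.** Compute
$$y_n=\operatorname*{argmin}_{y\in C}\Big\{\lambda f(y_{n-1},y)+\tfrac12\|x_n-y\|^2\Big\}.$$

**Step 2.** Choose $w_n\in\partial f(y_{n-1},\cdot)(y_n)$ such that
$$C\subset T_n:=\{z\in H:\ \langle x_n-\lambda w_n-y_n,\,z-y_n\rangle\le0\}.\tag{1}$$

**Step 3.** Compute
$$x_{n+1}=\operatorname*{argmin}_{y\in T_n}\Big\{\lambda f(y_n,y)+\tfrac12\|x_n-y\|^2\Big\}.$$

**Remark 2.3.** A subgradient satisfying (1) always exists. Indeed, $f(y_{n-1},\cdot)$ is finite, convex and lower semicontinuous, hence continuous. The subdifferential sum rule [2, Chapter 16], applied to Step 1, therefore gives
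$$x_n-y_n\in\lambda\,\partial f(y_{n-1},\cdot)(y_n)+N_C(y_n),$$
where $N_C$ is the normal cone. This is exactly (1). In particular, (1) is automatic when $f(y_{n-1},\cdot)$ is differentiable at $y_n$.

The algorithm as printed in [7] permits any subgradient. However, the proof of its inequality (11) substitutes a solution into an inequality that is valid only on $T_n$, so it requires $S\subset T_n$. Remark 3.3 covers all choices with that property.

**Remark 2.4.** In [7], $x_1$ is computed from a point $x_0$; our proof allows any $x_1$. The method there also stops if $y_{n+1}=y_n=x_{n+1}$. In that event Lemma 2.1, applied to $y_{n+1}$, gives $f(y_n,\cdot)\ge0$ on $C$, so a solution has been found. We omit the test and consider infinite sequences.

Our requirement on the stepsize is the following.

**Condition 2**
$$0<\lambda<\frac1{4c_1+c_2},\qquad\text{so that}\qquad\theta:=\frac{4\lambda c_1}{1-\lambda c_2}\in(0,1).$$

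Every stepsize allowed in [7], namely $0<\lambda<1/(4c_1+2c_2)$, satisfies it.

## 3. Main results

Recall that $\Phi_n(z)=\|x_n-z\|^2+\|x_n-y_{n-1}\|^2$. The next lemma does not use the inclusion in (1).

**Lemma 3.1.** *Under Conditions 1 and 2, for all $n\ge1$ and $z\in T_n$,*
$$\Phi_{n+1}(z)+(1-\theta)\Phi_n(y_n)\le\Phi_n(z)+2\lambda f(y_n,z).\tag{2}$$

*Proof.* Lemma 2.1 applied to Step 3 gives
$$\langle x_n-x_{n+1},z-x_{n+1}\rangle\le\lambda f(y_n,z)-\lambda f(y_n,x_{n+1}).$$
Since $x_{n+1}\in T_n$ and $w_n$ is a subgradient,
$$\langle x_n-y_n,x_{n+1}-y_n\rangle\le\lambda\langle w_n,x_{n+1}-y_n\rangle\le\lambda f(y_{n-1},x_{n+1})-\lambda f(y_{n-1},y_n).$$
Add the two inequalities and use $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$. The terms $\|x_n-x_{n+1}\|^2$ cancel, leaving
$$\Phi_{n+1}(z)+\Phi_n(y_n)\le\Phi_n(z)+2\lambda f(y_n,z)+2\lambda\Delta_n,\tag{3}$$
where $\Delta_n=f(y_{n-1},x_{n+1})-f(y_{n-1},y_n)-f(y_n,x_{n+1})$.

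At $z=y_n\in T_n$, inequality (3) reads
$$\|x_{n+1}-y_n\|^2\le\lambda\Delta_n.\tag{4}$$
Also $\|y_n-y_{n-1}\|^2\le2\Phi_n(y_n)$. Hence (A2) gives $\Delta_n\le2c_1\Phi_n(y_n)+\lambda c_2\Delta_n$, that is, $2\lambda\Delta_n\le\theta\,\Phi_n(y_n)$. Inserting this in (3) proves (2). □

**Theorem 3.2.** *Assume Conditions 1 and 2, and let $S\ne\emptyset$. Then the sequences $\{x_n\}$ and $\{y_n\}$ of Algorithm 2.2 converge weakly to the same point $p\in S$, and $P_Sx_n\to p$ strongly.*

*Proof.* By (1), inequality (2) holds for every $z\in C$.

*Take $z\in S$.* Then $f(y_n,z)\le0$ by (A1). So (2) shows that $\{\Phi_n(z)\}$ is nonincreasing and that $\Phi_n(y_n)\to0$. Thus $\{x_n\}$ is bounded, $x_n-y_n\to0$ and $x_{n+1}-y_n\to0$.

*Take $z\in C$.* Since $\{x_n\}$ is bounded, $x_{n+1}-x_n\to0$ and $x_n-y_{n-1}\to0$, we have $\Phi_{n+1}(z)-\Phi_n(z)\to0$. So (2) gives
$$\liminf_{n\to\infty}f(y_n,z)\ge0.\tag{5}$$
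Let $p$ be the weak limit of any weakly convergent subsequence $\{x_{n_k}\}$. Then $y_{n_k}\rightharpoonup p$, so $p\in C$. By (5) and (A3), $p\in S$.

*Take $z=u_n:=P_Sx_n$.* For $m\ge n$,
$$\Phi_m(p)+2\langle x_m-p,\,p-u_n\rangle+\|p-u_n\|^2=\Phi_m(u_n)\le\Phi_n(u_n)\le\Phi_n(p).$$
The first inequality is the monotonicity already proved. The second holds because $u_n$ is the point of $S$ nearest to $x_n$. Fix $n$ and let $m=n_k\to\infty$ to obtain
$$\|p-u_n\|^2\le\Phi_n(p)-\lim_{m\to\infty}\Phi_m(p).$$
The right side tends to $0$ as $n\to\infty$, so $u_n\to p$.

Every weakly convergent subsequence of the bounded sequence $\{x_n\}$ therefore has the same limit $p=\lim_n u_n$. Hence $x_n\rightharpoonup p$, and then $y_n\rightharpoonup p$. □

**Remark 3.3.** The theorem remains true if (1) is weakened to $S\subset T_n$ for all $n$. Only (5) needs a different justification. For $z\in C$ and $t\in(0,1)$, put $v=y_n+t(z-y_n)\in C$. Convexity, (A2), and Lemma 2.1 applied to Step 1 give
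$$t f(y_n,z)\ge f(y_n,v)\ge\frac t\lambda\langle x_n-y_n,z-y_n\rangle-c_1\|y_n-y_{n-1}\|^2-c_2t^2\|z-y_n\|^2 .$$
Thus $\liminf_n f(y_n,z)\ge-c_2t\sup_n\|z-y_n\|^2$, and (5) follows as $t\downarrow0$.

**Remark 3.4.** Let $f(x,y)=\langle Ax,y-x\rangle$ with $A$ Lipschitz continuous with constant $L>0$. Then (A2) holds with $c_1=L/4$ and $c_2=L$, and Condition 2 becomes the familiar bound $\lambda<1/(2L)$ for Popov's method. We do not claim that Condition 2 is optimal.

## 4. An example

We show that [7, Theorem 3.4] fails if $w_n$ may be an arbitrary subgradient.

Let $C$ be the closed unit disc in $H=\mathbb R^2$, let $J$ be the rotation through $\pi/2$, and set
$$f(x,y)=\langle Jx,y\rangle+g(y)-g(x),\qquad g(y)=4\max\{\|y\|-1,0\}.$$
Then $f(x,y)+f(y,x)=0$ and
$$f(x,z)-f(x,y)-f(y,z)=\langle J(x-y),z-y\rangle.\tag{6}$$
So Condition 1 holds with $c_1=c_2=1/2$. Since $g=0$ on $C$, we have $S=\{0\}$.

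Take $\lambda=1/4$, which is allowed in [7]. Let $y_0$ be a unit vector and let $x_1=y_0$. This is the point that the initialization in [7] produces from $x_0=y_0+\lambda Jy_0$. We choose subgradients so that, for all $n\ge1$,
$$\|y_{n-1}\|=1,\qquad\langle x_n,y_{n-1}\rangle\ge1,\qquad\|x_n\|\le\tfrac32.\tag{7}$$

These relations hold for $n=1$. Assume them for some $n$, and put $v=x_n-\lambda Jy_{n-1}$. Then $\langle v,y_{n-1}\rangle\ge1$, so $1\le\|v\|\le7/4$, and Step 1 gives $y_n=P_Cv=v/\|v\|$. Since $4y_n\in\partial g(y_n)$, we may select $w_n=Jy_{n-1}+4y_n$. For this choice,
$$x_n-\lambda w_n-y_n=(\|v\|-2)\,y_n,\qquad\text{so}\qquad T_n=\{z:\langle z,y_n\rangle\ge1\}.$$
In particular $\langle x_{n+1},y_n\rangle\ge1$. Inequality (4) is valid for any subgradient, and together with (6) it gives
$$\|x_{n+1}-y_n\|\le\lambda\|y_n-y_{n-1}\|\le\tfrac12.$$
This proves (7) for $n+1$.

Consequently $\|x_n\|\ge1$ and $\|y_n\|=1$ for all $n$, so neither sequence converges to the unique solution. By Remark 2.4, the stopping test of [7] is never met either.

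## 5. Conclusions

Under Conditions 1 and 2, with $S\neq\emptyset$ and half-spaces containing $C$, inequality (2) yields both the weak convergence of the iterates and the strong convergence of their projections onto $S$. The proof applies the Lipschitz-type condition once. It needs no summability lemma, no Opial or quasi-Fejér theorem, and no Cauchy sequence argument. The conclusion extends to half-spaces that contain only $S$, but not to arbitrary choices of subgradient.

## References

[1] A. Arakcheev and H. H. Bauschke, *On Opial's lemma*, arXiv:2503.22004, 2025.

[2] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[3] E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student **63** (1994), 123–145.

[4] Y. Censor, A. Gibali, and S. Reich, *The subgradient extragradient method for solving variational inequalities in Hilbert space*, J. Optim. Theory Appl. **148** (2011), 318–335.

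[5] P. L. Combettes, *Quasi-Fejérian analysis of some optimization algorithms*, in Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, 115–152, North-Holland, Amsterdam, 2001.

[6] S. D. Flåm and A. S. Antipin, *Equilibrium programming using proximal-like algorithms*, Math. Programming **78** (1997), 29–41.

[7] D. V. Hieu, *Modified subgradient extragradient algorithm for pseudomonotone equilibrium problems*, Bull. Korean Math. Soc. (2018), doi:10.4134/BKMS.b170868.

[8] Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos, *On the convergence of single-call stochastic extra-gradient methods*, Advances in Neural Information Processing Systems **32** (2019).

[9] G. Kassay, T. N. Hai, and N. T. Vinh, *Coupling Popov's algorithm with subgradient extragradient method for solving equilibrium problems*, J. Nonlinear Convex Anal. **19** (2018), 959–986.

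[10] G. M. Korpelevich, *An extragradient method for finding saddle points and for other problems*, Èkonom. i Mat. Metody **12** (1976), 747–756.

[11] S. I. Lyashko and V. V. Semenov, *A new two-step proximal algorithm of solving the problem of equilibrium programming*, in Optimization and Its Applications in Control and Data Sciences, 315–325, Springer, Cham, 2016.

[12] Yu. V. Malitsky and V. V. Semenov, *An extragradient algorithm for monotone variational inequalities*, Cybernet. Systems Anal. **50** (2014), 271–277.

[13] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc. **73** (1967), 591–597.

[14] F. Orabona, *Last-iterate convergence of optimistic multiplicative weight update*, arXiv:2606.11773, 2026.

[15] L. D. Popov, *A modification of the Arrow–Hurwicz method for search of saddle points*, Math. Notes **28** (1980), 845–848.

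[16] D. Q. Tran, M. L. Dung, and V. H. Nguyen, *Extragradient algorithms extended to equilibrium problems*, Optimization **57** (2008), 749–776.

[17] N. T. Vinh, *Golden ratio algorithms for solving equilibrium problems in Hilbert spaces*, arXiv:1804.01829, 2018.
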